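# Quantum Bayesian Optimization with Punctured Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In classical *Bayesian optimization* (BO), the information gain of a Hölder continuous kernel determines the minimax regret up to logarithmic factors. The known regret bounds for quantum BO depend on the kernel through the growth of this quantity or the decay of its eigenvalues. We show that no bound of this kind is tight for all stationary kernels. We delete an explicit set of frequencies of *density zero* from the periodic Matérn kernel with smoothness $\nu$ in dimension $d$. This preserves the classical regret exponent and even the leading constant of the information gain. Yet for $\nu<d/2$, the quantum minimax regret drops from $\widetilde\Theta(T^{d/(\nu+d)})$ to $\widetilde\Theta(T^{(2\nu+d)/(4\nu+d)})$. For simple regret, $T$ quantum queries become worth $T^2$ classical samples, although inputs are never queried in superposition. The matching lower bounds allow arbitrary quantum memory and hold for every deleted set of uniform density zero. The new rate is attained by exploring and then committing, and we prove that phased elimination cannot attain it.

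## 1 Introduction

BO, or *kernelized bandits*, is the problem of maximizing an unknown function in a reproducing kernel Hilbert space (RKHS) from noisy evaluations. Its classical theory is governed by the maximum information gain $\gamma_T$. For every non-constant Hölder continuous kernel on a cube, the minimax cumulative regret is $\widetilde\Theta(\sqrt{T\gamma_T})$ [11, 14, 20].

Dai et al. [4] introduced quantum BO, in which the learner picks an input and queries a unitary that encodes its reward distribution. Their Q-GP-UCB algorithm has regret $\widetilde O(\gamma_{T^2}^{3/2})$, which is $\widetilde O(T^{3d/(2\nu+d)})$ for the Matérn kernel. They asked for better bounds on rough functions and for lower bounds. Hikima et al. [7] reduced the exponent to $3d/(2\nu+2d)$, but neither bound is sublinear when $\nu\le d/2$. Both analyses summarize the kernel by the size of its spectrum. *Does that summary determine the quantum regret, as it does the classical one?*

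We show that it does not, even for kernels arbitrarily close to the Matérn kernel. Our example removes the high frequencies $j\in\mathbb Z^d$ for which $\sqrt2\,|j|^2$ lies within $1/\log|j|$ of an integer. Table 1 gives the resulting rates.

| Learner and kernel | Cumulative regret | Simple regret |
|---|---|---|
| Classical, either kernel | $T^{(\nu+d)/(2\nu+d)}$ | $T^{-\nu/(2\nu+d)}$ |
| Quantum, Matérn | $T^{d/(\nu+d)}$ | $T^{-\nu/(\nu+d)}$ |
| Quantum, punctured, $\nu\le d/2$ | $T^{(2\nu+d)/(4\nu+d)}$ | $T^{-2\nu/(2\nu+d)}$ |
| Quantum, punctured, $\nu>d/2$ | $T^{d/(\nu+d)}$ | $T^{-(2\nu+d)/(2\nu+3d)}$ † |

*Table 1: Minimax rates, up to logarithmic factors. The lower bound marked † is proved only for staged learners (Sec. 3.2), a class that contains Q-GP-UCB. The other quantum lower bounds hold for all learners.*

To see where the gain comes from, hide a bump of height $\epsilon$ in one of $D$ cells. Inspecting every cell takes $D/\epsilon^2$ classical samples or $D/\epsilon$ quantum queries. After puncturing, a bump must leave an echo of size about $\epsilon/\sqrt D$ across the domain, and a few random readings of the echo locate it. A classical reading costs $D/\epsilon^2$ samples, which saves nothing. A quantum reading costs only $\sqrt D/\epsilon$ queries.

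Our contributions are as follows:

- We construct the punctured kernel and a reconstruction formula that makes the echo precise (Sec. 4). We show that puncturing changes neither the information gain asymptotics nor the classical rates (Sec. 5.1).
- We give an estimator, Q-Flat, that polynomially improves on the optimal quantum Matérn rates. It does so for simple regret at every $\nu$, and for cumulative regret at every $\nu<d/2$ (Sec. 5.2).
- We prove the lower bounds of Table 1, and show that no other deleted set of uniform density zero does better (Sec. 5.3).
- We show that the gain requires more than $\sqrt T$ queries at inputs with a constant reward gap (Sec. 5.4).

## 2 Related Work

Wan et al. [21] introduced the oracle model for multi-armed and linear bandits, and [4, 7] extended it to kernels. Lower bounds are now known for multi-armed bandits [12, 24] and for linear bandits, where the worst action set forces regret $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ [13]. The Matérn row of Table 1 serves as our baseline. We obtain it by adapting the bump instances of [18], the determinant doubling of [4], and the combination of low-bias estimation with elimination in [12]. Our main results are the last two rows.

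The closest quantum precedent for Q-Flat is the work of Hu et al. [8]. They find sparse coordinates using precise measurements at dense actions of a Euclidean ball. In approximation theory, random linear functionals are known to speed up uniform approximation [9, 15]. Point evaluations give no such gain for the Matérn kernel, and we show that puncturing lets them act like such functionals. The value of informative but suboptimal actions is known from instance-dependent [10] and sparse [6] linear bandits. Here it affects the minimax rate over a whole RKHS ball, where elimination is classically optimal.

Our proofs use Weyl's estimate for quadratic sums [22] and a Neumann series of the kind used by Donoho and Stark [5]. They also use the hybrid argument [1], a stopped version of which appears in [23].

## 3 Problem Setting and Background

### 3.1 Kernelized Bandits on the Torus

The domain is $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. We write $e(t)=e^{2\pi it}$, $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$, and hats for Fourier coefficients and transforms. Fix $\nu>0$ and set

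$$s=\nu+d/2,\qquad \lambda_j=\kappa(1+|j|^2)^{-s}\quad(j\in\mathbb Z^d),$$

where $\kappa$ makes $\sum_j\lambda_j=1$. For a set $Z=-Z\subset\mathbb Z^d$, define

$$k_Z(x,x')=\sum_{j\notin Z}\lambda_j\,e(j\cdot(x-x')).$$

Thus $k_\emptyset$ is the periodic Matérn kernel [2]. The RKHS $\mathcal H_Z$ consists of the real functions with $\hat f=0$ on $Z$ and $\|f\|^2=\sum_j|\hat f(j)|^2/\lambda_j<\infty$. This norm is a constant multiple of the Sobolev norm of $H^s$. The reward function lies in the unit ball $\mathcal F_Z$. By Cauchy–Schwarz, every $f\in\mathcal F_Z$ satisfies

$$|f|\le1,\qquad \sum_{|j|_\infty>N}|\hat f(j)|\le CN^{-\nu},\qquad |f(x)-f(x')|\le C|x-x'|^{\min(\nu,1)/2}.\tag{1}$$

The *gap* of $x$ is $\max f-f(x)$. A learner selects $x_1,\dots,x_T$ and then recommends $x^{\rm out}$. Its cumulative regret $R_T$ is the sum of the gaps of the $x_t$, and its simple regret $r_T$ is the gap of $x^{\rm out}$. The maximum information gain is

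$$\gamma_n(k)=\max_{x_1,\dots,x_n}\tfrac12\log\det\big(I+[k(x_t,x_{t'})]_{t,t'\le n}\big).$$

Throughout, $T$ is sufficiently large. The constants $c,C>0$, and the powers of logarithms hidden by tildes, may depend on $d$, $\nu$ and $Z$.

### 3.2 Quantum BO

As in [4], each input has a unitary oracle

$$\mathcal O_x|0\rangle=\sum_\omega\sqrt{P_x(\omega)}\,|\omega\rangle|y_x(\omega)\rangle,$$

whose reward has mean $f(x)$. We scale rewards to $[-1,1]$, since $f$ may take either sign.

The input $x_t$ is classical: it is determined by a random seed and by earlier measurement outcomes, which we take to be discrete. In round $t$ the learner may apply $\mathcal O_{x_t}$, its inverse, or a controlled version. It may perform any quantum computation between rounds and keep quantum memory.

We write $R_T^*(Z)$ and $r_T^*(Z)$ for the minimax expected regrets. The worst case is over all $f\in\mathcal F_Z$ and all oracles with means $f$.

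Following [8], a learner is *staged* if it repeatedly chooses an input and a number $n$, runs an $n$-query circuit at that input on fresh registers, and keeps only the measurement outcome. Q-GP-UCB and all our algorithms are staged. They use the following subroutine.

**Lemma 1 (Quantum Monte Carlo, QMC [16]).** *For $\epsilon,\delta\in(0,1/2]$, a circuit with $O(\epsilon^{-1}\log(1/\delta))$ queries at $x$ returns a number within $\epsilon$ of $f(x)$ with probability at least $1-\delta$.*

## 4 The Punctured Kernel and Its Algorithm

### 4.1 The Punctured Matérn Kernel

Fix any $J\ge8$ and let

$$Z_\star=\big\{j\in\mathbb Z^d:\ |j|\ge J,\ \ \big\|\sqrt2\,|j|^2\big\|_{\mathbb T}\le1/\log|j|\big\}.$$

The *punctured Matérn kernel* is $k_{Z_\star}$. It is stationary, its spectrum is radial, and it converges uniformly to $k_\emptyset$ as $J\to\infty$.

Call a set $Z=-Z$ *thin* if it has uniform density zero. That is, $\sup_Q|Z\cap Q|=o(n^d)$, where $Q$ ranges over lattice cubes of side $n$.

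**Lemma 2.** *The set $Z_\star$ is thin.*

### 4.2 Flat Reconstruction

Fix a smooth even function $v:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and vanishes outside $(-2,2)^d$. Let $P_N$ multiply the $j$th Fourier coefficient by $v(j/N)$. The *band* of $f$ at scale $N$ is $f_N=P_{2N}f-P_Nf$.

We suppress lower bands with a finite difference. With $\mathbf e_q$ the coordinate vectors and $p=\lceil s/2\rceil$, put

$$A_Nf(x)=f(x)-\frac1{2d}\sum_{q=1}^d\sum_\pm f\Big(x\pm\frac{\mathbf e_q}{16N}\Big),\qquad g_N=A_N^pf.$$

Each value of $g_N$ is a linear combination of at most $(2d+1)^p$ values of $f$. The absolute values of the coefficients sum to at most $2^p$.

**Lemma 3.** *For every integer $N\ge J$ there is a real trigonometric polynomial $K_N$ such that, for all $f\in\mathcal F_{Z_\star}$,*

$$f_N(x)=\int_{\mathbb T^d}K_N(x-y)g_N(y)\,dy,\qquad \|g_N\|_{L^2}\le CN^{-s},\qquad \|K_N\|_\infty\le CN^{d/2}(\log N)^{d+1}.$$

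Lemmas 2 and 3 are proved in App. A. Without puncturing, the reconstruction kernel has a peak of height about $N^d$. After puncturing, its Fourier coefficients on $Z_\star$ are free. We choose them so that $K_N$ is a combination of quadratic exponential sums, each of which has square-root cancellation.

### 4.3 The Q-Flat Algorithm

The bound on $K_N$ lets us estimate the integral in Lemma 3 from few random points. For this we need unbiased estimates of $f$. Low-bias quantum estimators are known [3, 19]. App. B derives the following form from Lemma 1 by the randomized telescoping of Rhee and Glynn [17].

**Lemma 4.** *For $\eta\in(0,1]$, there is a staged procedure $\mathrm{UQMC}(x,\eta)$ whose output has mean $f(x)$ and variance at most $\eta^2$. It makes $O(\eta^{-1}\log(2/\eta))$ queries in expectation.*

**Algorithm 1: Q-Flat$(\eta)$, for $0<\eta\le1/2$**

1. Let $N_0$ and $N_1$ be the least powers of two that are at least $\max(J,\eta^{-1/s})$ and $\max(J,\eta^{-1/\nu})$, respectively.
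2. For each power of two $N$ with $N_0\le N<N_1$:
   - Draw $m_N=\lceil\eta^{-2}N^{-2\nu}(\log N)^{2d+2}\rceil$ independent uniform points $y_i\in\mathbb T^d$.
   - Form $G_i$ by replacing each value of $f$ in $g_N(y_i)$ with an independent call to $\mathrm{UQMC}(\cdot,N^{-s})$.
   - Set $\tilde f_N(x)=m_N^{-1}\sum_iK_N(x-y_i)G_i$.
3. Set $\tilde f_{\rm hi}=\sum_N\tilde f_N$.
4. At each point $y$ of the regular grid $\Gamma$ of spacing $1/(8N_0)$, obtain $Y_y=\mathrm{UQMC}(y,\eta)$.
5. With $V(x)=\sum_jv(j/(2N_0))e(j\cdot x)$, return
$$\tilde f(x)=\tilde f_{\rm hi}(x)+|\Gamma|^{-1}\sum_{y\in\Gamma}V(x-y)\big(Y_y-\tilde f_{\rm hi}(y)\big).$$

In the finest band, Q-Flat visits only polylogarithmically many inputs. It measures each of them far more precisely than the target accuracy $\eta$.

## 5 Theoretical Analysis

Define the exponents

$$\alpha=\min\Big\{\frac{2\nu}{2\nu+d},\frac{2\nu+d}{2\nu+3d}\Big\},\qquad \beta=\min\Big\{\frac{2\nu+d}{4\nu+d},\frac d{\nu+d}\Big\}.$$

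In both, the first entry attains the minimum exactly when $\nu\le d/2$.

### 5.1 Information Gain and Classical Regret

**Theorem 1.** *Let $Z$ be thin.*

*(a) $\gamma_n(k_\emptyset)=\Theta(n^{d/(2\nu+d)})$ and $\gamma_n(k_Z)/\gamma_n(k_\emptyset)\to1$.*

*(b) With classical reward samples, the minimax cumulative and simple regrets on $\mathcal F_Z$ are $\widetilde\Theta(T^{(\nu+d)/(2\nu+d)})$ and $\widetilde\Theta(T^{-\nu/(2\nu+d)})$.*

The proof is in App. F. The two spaces also agree locally. App. C shows that on a fixed small cube, every Matérn function equals a function in $\mathcal H_Z$ of comparable norm.

### 5.2 Regret Upper Bounds

**Theorem 2.** *Staged learners achieve the following bounds.*

*(a) For every $Z$, $R_T^*(Z)=\widetilde O(T^{d/(\nu+d)})$ and $r_T^*(Z)=\widetilde O(T^{-\nu/(\nu+d)})$.*

*(b) $R_T^*(Z_\star)=\widetilde O(T^\beta)$ and $r_T^*(Z_\star)=\widetilde O(T^{-\alpha})$.*

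The proof is in App. B. Part (a) uses phased elimination. For part (b), Q-Flat reaches pointwise error $\widetilde O(\eta)$ with $\widetilde O(\eta^{-1/\alpha})$ queries. Taking medians makes this accuracy hold simultaneously on a fine grid. For $\nu\le d/2$, committing to the best grid point gives the cumulative bound.

### 5.3 Regret Lower Bounds

**Theorem 3.** *Let $Z$ be any thin set.*

*(a) $R_T^*(Z)\ge cT^\beta$.*

*(b) $r_T^*(Z)\ge cT^{-2\nu/(2\nu+d)}$.*

*(c) Every staged learner has worst-case expected simple regret at least $c(T\log^2T)^{-(2\nu+d)/(2\nu+3d)}$.*

In particular, $R_T^*(Z_\star)=\widetilde\Theta(T^\beta)$ for all $\nu$ and $d$.

The proof is in Apps. C–E. An echo cannot always be removed, but it can be moved. We build a function with a flat maximum, hide a bump on this plateau, and place the entire echo where the gap is constant. The learner can search the plateau, at a regret of about $D$. It can instead read the echo, at a regret of about $\sqrt D/\epsilon$. A hybrid argument with a separate budget for each kind of query shows that combining them does not help. Since $\epsilon\asymp D^{-\nu/d}$, the two costs cross at $\nu=d/2$.

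### 5.4 Comparison with the Matérn Kernel and with Elimination

**Theorem 4.**

*(a) $R_T^*(\emptyset)\ge cT^{d/(\nu+d)}$ and $r_T^*(\emptyset)\ge cT^{-\nu/(\nu+d)}$.*

*(b) There are an instance with mean $f_0\in\mathcal F_{Z_\star}$ and a constant $\Delta>0$, both independent of $T$, with the following property. Suppose that on this instance a learner spends at most $T^{(2\nu+d)/(2\nu+2d)}$ rounds, in expectation, at inputs with gap at least $\Delta$. Then its worst-case regrets on $\mathcal F_{Z_\star}$ obey the lower bounds in (a).*

The proof is in App. D. Part (a) and Theorem 2 give the separation. For example, at $\nu=1/2$ and $d=2$, puncturing improves the quantum cumulative regret from $T^{4/5}$ to $T^{3/4}$, and the simple regret from $T^{-1/5}$ to $T^{-1/3}$. The classical rates remain $T^{5/6}$ and $T^{-1/6}$.

Phased elimination discards all inputs with gap at least $\Delta$ after polylogarithmically many queries. By part (b), its cumulative regret on the punctured kernel is therefore polynomially suboptimal whenever $\nu<d/2$, whatever estimator it uses on the surviving inputs.

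## 6 Conclusion

Deleting a density-zero set of frequencies can change the quantum regret exponent while preserving the information gain asymptotics and the classical rates. An analysis that uses only the growth of $\gamma_T$ can improve the Matérn bound of [4] to $\widetilde O(T^{d/(\nu+d)})$, and it cannot lower that exponent. For $\nu<d/2$, using the positions of the missing frequencies lowers the exponent to exactly $(2\nu+d)/(4\nu+d)$.

Our example is a designed kernel, its algorithm needs access to the whole torus, and the powers of the logarithms grow with $d$. For $\nu>d/2$, we have not determined the optimal simple regret of learners that keep quantum memory across inputs. It lies between the bounds of Theorems 2(b) and 3(b). It also remains open how sparse a deleted set can be while still changing the exponent.

## A Proof of Lemmas 2 and 3

We first record Weyl's estimate. For an integer $m\ne0$, a lattice cube $Q$ of side $n$, and $x\in\mathbb R^d$,

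$$\Big|\sum_{j\in Q}e\big(m\sqrt2\,|j|^2+j\cdot x\big)\Big|\le\big(17|m|\,n(1+\log n)\big)^{d/2}.\tag{2}$$

The sum factorizes, so take $d=1$. Expanding its squared modulus and summing geometric series gives the upper bound

$$n+\sum_{t=1}^{n-1}\|2mt\sqrt2\|_{\mathbb T}^{-1}.$$

If $a\ge1$ is an integer and $b$ is the integer nearest to $a\sqrt2$, then

$$\|a\sqrt2\|_{\mathbb T}=\frac{|2a^2-b^2|}{a\sqrt2+b}\ge\frac1{4a}.$$

Hence the points $2mt\sqrt2$, $0\le t<n$, are $1/(8|m|n)$-separated modulo one. The sum over $t$ is therefore at most $16|m|n\sum_{i\le n}1/i$, which proves (2).

**Proof of Lemma 2.** Fix $\rho\in(0,1/4)$. Choose a smooth periodic $G\ge0$ with mean at most $4\rho$ such that $G(t)\ge1$ when $\|t\|_{\mathbb T}\le\rho$. All but finitely many $j\in Z_\star$ have $G(\sqrt2|j|^2)\ge1$. Expanding $G$ in its Fourier series and using (2) gives

$$|Z_\star\cap Q|\le4\rho n^d+O_\rho\big((n(1+\log n))^{d/2}\big),$$

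uniformly in $Q$. Since $\rho$ is arbitrary, $Z_\star$ is thin. ∎

**Proof of Lemma 3.** The Fourier multiplier of $A_N$ is $\sigma(j/N)$, where

$$\sigma(\xi)=1-\frac1d\sum_q\cos(\pi\xi_q/8).$$

We have $0\le\sigma(\xi)\le C\min(1,|\xi|^2)$ and $2p\ge s$. Thus $\sigma(\xi)^p\le C|\xi|^s$, and Parseval's identity gives $\|g_N\|_{L^2}\le CN^{-s}$.

The function $v(\xi/2)-v(\xi)$ is supported in $1\le|\xi|_\infty\le4$, while $\sigma$ vanishes only on $16\mathbb Z^d$. So

$$w(\xi)=\frac{v(\xi/2)-v(\xi)}{\sigma(\xi)^p},$$

extended by zero, is smooth and even, with the same support.

Fix a smooth even $F$ supported in $[-1,1]$ with $\int F=1$. Put $\rho=1/\log(4\sqrt d\,N)$ and

$$F_\rho(t)=\sum_{n\in\mathbb Z}\rho^{-1}F\Big(\frac{t+n}\rho\Big)=1+\sum_{m\ne0}\hat F(\rho m)e(mt).$$

Define

$$K_N(x)=\sum_jw(j/N)\big(1-F_\rho(\sqrt2\,|j|^2)\big)e(j\cdot x).$$

Its coefficients are real and even, so $K_N$ is real.

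Suppose $w(j/N)F_\rho(\sqrt2|j|^2)\ne0$. Then $J\le|j|\le4\sqrt dN$ and $\|\sqrt2|j|^2\|_{\mathbb T}\le\rho\le1/\log|j|$. So $j\in Z_\star$ and $\hat f(j)=0$. Consequently, for every $j$,

$$\hat K_N(j)\hat g_N(j)=\big(v(j/(2N))-v(j/N)\big)\hat f(j).$$

This is the reconstruction formula.

For the last bound, expand $F_\rho$:

$$K_N(x)=-\sum_{m\ne0}\hat F(\rho m)\sum_{|j|_\infty\le4N}w(j/N)\,e\big(m\sqrt2\,|j|^2+j\cdot x\big).$$

Substitute $w(j/N)=\int\hat w(\zeta)e(j\cdot\zeta/N)\,d\zeta$. By (2), the inner sum has modulus at most $\|\hat w\|_{L^1}(C|m|N\log N)^{d/2}$. Since $\hat F$ decays rapidly,

$$\sum_{m\ne0}|\hat F(\rho m)|\,|m|^{d/2}\le C\rho^{-1-d/2}.$$

Together these give $\|K_N\|_\infty\le CN^{d/2}(\log N)^{d+1}$. ∎

## B Proof of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Let $\eta_l=c\eta2^{-l}$. Let $Y_l$ be the output of Lemma 1 with accuracy $\eta_l$ and failure probability $\eta_l^2$, clipped to $[-1,1]$. Then $\mathbb E(Y_l-f(x))^2\le5\eta_l^2$.

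Draw $l\ge1$ with probability $q_l=(2^{3/2}-1)2^{-3l/2}$. Using three independent runs, return

$$Y_0+(Y'_l-Y'_{l-1})/q_l.$$

The expectation telescopes to $\lim_l\mathbb EY_l=f(x)$. The variance is at most $5\eta_0^2+50\sum_{l\ge1}\eta_l^2/q_l$, which is at most $\eta^2$ for small $c$. The expected cost is $O(\eta^{-1}\log(2/\eta))$, because $\sum_lq_l\,l\,2^l<\infty$. ∎

**Boosting.** By (1), there is a fixed grid $\mathcal X_T$ of size $T^{O(1)}$ that contains a point of gap at most $1/T$ for every $f\in\mathcal F_\emptyset$.

Suppose a procedure makes at most $Q$ queries in expectation and has mean squared error at most $\epsilon^2$ at each point of $S\subset\mathcal X_T$. Abort it, returning zero, if it would exceed $8Q$ queries. At each point of $S$, the error then exceeds $3\epsilon$ with probability at most $1/8+1/9<1/4$.

Take pointwise medians of $O(\log T)$ independent runs. By Hoeffding's inequality, all errors on $S$ are at most $3\epsilon$ with probability at least $1-T^{-2}$. This uses $O(Q\log T)$ queries.

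**Proof of Theorem 2(a).** Since $\mathcal F_Z\subset\mathcal F_\emptyset$, it suffices to treat $k_\emptyset$. Let $\phi$ be its feature map, and fix $S\subset\mathcal X_T$ and $\epsilon\in\{1/2,1/4,\dots\}$.

Start with $M=I$. While some $z\in S$ has $\phi(z)^\top M^{-1}\phi(z)>\epsilon^2$, select it and add $\epsilon^{-2}\phi(z)\phi(z)^\top$ to $M$. Each step more than doubles $\det M$. After $m$ steps, Theorem 1(a) gives

$$m\log2\le\log\det M\le2\gamma_{m/\epsilon^2}(k_\emptyset)\le C(m/\epsilon^2)^{d/(2s)}.$$

So the process ends with points $z_1,\dots,z_m$, where $m\le C\epsilon^{-d/\nu}$.

Obtain independent $Y_i=\mathrm{UQMC}(z_i,\epsilon)$. For $x\in S$, estimate $f(x)$ by $\sum_ia_iY_i$, where $a_i=\epsilon^{-2}\phi(x)^\top M^{-1}\phi(z_i)$. The bias has modulus $|\phi(x)^\top M^{-1}f|\le\epsilon$, since $M\succeq I$. Also,

$$\sum_ia_i^2=\epsilon^{-2}\phi(x)^\top M^{-1}(M-I)M^{-1}\phi(x)\le1.$$

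The mean squared error is thus at most $2\epsilon^2$. After boosting, all errors on $S$ are at most $5\epsilon$, using $\widetilde O(\epsilon^{-1-d/\nu})$ queries inside $S$.

Begin with $S=\mathcal X_T$, and run this for $\epsilon=1/2,1/4,\dots$ while $\epsilon\ge T^{-\nu/(\nu+d)}$. After each phase, keep the points whose estimates are within $10\epsilon$ of the largest. Then play any survivor until round $T$.

Except with probability $O(T^{-2}\log T)$, the best grid point always survives, and all survivors of phase $\epsilon$ have gap at most $20\epsilon+1/T$. Phase $\epsilon$ therefore costs regret $\widetilde O(\epsilon^{-d/\nu})$, and the remaining rounds cost $O(T^{d/(\nu+d)})$. This proves the cumulative bound. Recommending a uniformly random $x_t$ gives the simple regret bound. ∎

**Proof of Theorem 2(b).** *Accuracy.* Fix $x$. By Lemmas 3 and 4, $\tilde f_N(x)$ is unbiased for $f_N(x)$, and

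$$\mathbb EG_i^2\le\|g_N\|_{L^2}^2+4^pN^{-2s}\le CN^{-2s}.$$

Hence

$$\operatorname{Var}\tilde f_N(x)\le C\|K_N\|_\infty^2N^{-2s}/m_N\le C\eta^2.$$

The $O(\log(1/\eta))$ band estimates are independent, and their means sum to $P_{N_1}f-P_{N_0}f$. By (1), $\|f-P_{N_1}f\|_\infty\le C\eta$. Thus at every point, $\tilde f_{\rm hi}$ estimates $f-P_{N_0}f$ with root mean squared error at most $C\eta\sqrt{\log(1/\eta)}$. It follows that $Y_y-\tilde f_{\rm hi}(y)$ estimates $P_{N_0}f(y)$ with error of the same order.

The function $y\mapsto V(x-y)P_{N_0}f(y)$ has degree at most $6N_0$ in each coordinate. Its average over $\Gamma$ therefore equals its integral, which is $P_{N_0}f(x)$. Poisson summation gives

$$|V(x)|\le CN_0^d\big(1+N_0\operatorname{dist}(x,\mathbb Z^d)\big)^{-d-1},$$

so $|\Gamma|^{-1}\sum_y|V(x-y)|\le C$. Minkowski's inequality now yields

$$\sup_x\mathbb E\big(\tilde f(x)-f(x)\big)^2\le C\eta^2\log(1/\eta).$$

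*Cost.* Every band used has $N<\eta^{-1/\nu}$, so rounding $m_N$ up costs at most a factor of two. Band $N$ uses

$$\widetilde O(m_NN^s)=\widetilde O(\eta^{-2}N^{d/2-\nu})$$

queries in expectation. This power of $N$ is largest at an endpoint of $[\eta^{-1/s},\eta^{-1/\nu}]$, where the cost is $\widetilde O(\eta^{-1-d/s})$ or $\widetilde O(\eta^{-1-d/(2\nu)})$. The grid $\Gamma$ costs $\widetilde O(\eta^{-1-d/s})$. The total is $\widetilde O(\eta^{-1/\alpha})$.

*Regret.* Boost on $\mathcal X_T$ and maximize the resulting estimate. For $\eta\ge1/T$, this finds a point of gap $\widetilde O(\eta)$ with probability at least $1-T^{-2}$, using $\widetilde O(\eta^{-1/\alpha})$ queries. Taking $\eta=T^{-\alpha}\log^CT$ gives the simple regret bound.

Committing to this point gives cumulative regret $\widetilde O(\eta^{-1/\alpha}+T\eta)$. At $\eta=T^{-\alpha/(1+\alpha)}$ this is $\widetilde O(T^{1/(1+\alpha)})$. If $\nu\le d/2$, then $1/(1+\alpha)=\beta$. If $\nu>d/2$, part (a) gives the cumulative bound. ∎

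## C Construction of the Hard Instances

**Lemma 5.** *Let $Z$ be thin. There are a cube $U$, a function $u_0\in\mathcal H_Z$ and a constant $\Lambda$, with $\Lambda=0$ if $Z=\emptyset$, such that the following holds. For every small $h>0$ there are $D\asymp h^{-d}$ disjoint cubes $B_i\subset U$, with centres $z_i$, and functions $u_1,\dots,u_D\in\mathcal H_Z$ satisfying:*

*(i) $u_0\le1$ everywhere, $u_0=1$ on every $B_i$, and $u_0\le1/2$ outside $U$.*

*(ii) For $i\ge1$, $u_i(z_i)=1$ and $0\le u_i\le\mathbf 1_{B_i}$ on $U$.*

*(iii) $\sum_{i=1}^Du_i(x)^2\le\Lambda^2$ for $x\notin U$.*

*(iv) $\|\sum_{i=1}^Da_iu_i\|\le Ch^{-\nu}|a|$ for all $a\in\mathbb R^D$.*

**Proof.** For small $\ell$, let $U=[-\ell,\ell]^d$, $\chi(x)=v(x/\ell)$ and $\psi(x)=v(2x/\ell)$, viewed on the torus. Then $\chi=1$ on $U$. The function $\psi$ vanishes outside $U$ and equals $1$ on $[-\ell/2,\ell/2]^d$. Since $\hat v$ decays rapidly,

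$$|\hat\chi(j)|(1+\ell|j|)^s+|\hat\psi(j)|\le C\ell^d(1+\ell|j|)^{-d-1},$$

with $C$ independent of $\ell$.

Split $\mathbb Z^d$ into cubes of side $\lceil1/\ell\rceil$. By thinness, the sum of the right side over any translate of $Z$ tends to zero as $\ell\to0$, uniformly in the translate. We can therefore fix $\ell$ so that

$$\sup_{j'}\sum_{j\in Z}|\hat\chi(j-j')|(1+\ell|j-j'|)^s\le\tfrac12,\qquad \sum_{j\in Z}|\hat\psi(j)|\le\tfrac14.\tag{3}$$

*A correction operator.* Let $\Pi$ project onto the frequencies in $Z$, and write $\|b\|_A=\sum_j|\hat b(j)|$. The operator $\Pi\chi\Pi$ has the symmetric matrix $(\hat\chi(j-j'))_{j,j'\in Z}$. By (3), its norm for $\|\cdot\|_A$ is at most $1/2$.

The same bound holds for the norm $(\sum_j(1+\ell|j|)^{2s}|\hat b(j)|^2)^{1/2}$, which is equivalent to that of $H^s$. This follows from Schur's test, (3), and the inequality $1+\ell|j|\le(1+\ell|j'|)(1+\ell|j-j'|)$.

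We may thus define

$$Eb=(1-\chi)\sum_{n\ge0}(\Pi\chi\Pi)^n\Pi b.$$

Telescoping gives $\Pi Eb=\Pi b$. Since $Z=-Z$, the operator $E$ preserves real functions. Multiplication by $1-\chi$ is bounded on $H^s$. So for every real $b\in H^s$,

$$b-Eb\in\mathcal H_Z,\qquad Eb=0\text{ on }U,\qquad \|Eb\|_\infty\le2\|\Pi b\|_A,\qquad \|Eb\|_{H^s}\le C\|b\|_{H^s}.\tag{4}$$

*The instances.* Put $u_0=\psi-E\psi$. Choose $D\asymp h^{-d}$ disjoint open cubes $B_i$ of side $4h$ in $[-\ell/2,\ell/2]^d$. Let $b_i(x)=v((x-z_i)/h)$ and $u_i=b_i-Eb_i$. Properties (i) and (ii) follow from (3) and (4).

Let $b=\sum_ia_ib_i$. Disjointness of the supports gives $\|b\|_{H^t}\le C_th^{d/2-t}|a|$ for integers $t\ge0$. Hölder's inequality on the Fourier side extends this to real $t\ge0$. Taking $t=s$ and using (4) proves (iv).

Finally, Cauchy–Schwarz with the weights $(1+h|j|)^d$ gives

$$\|b\|_A\le Ch^{-d/2}\big(\|b\|_{L^2}+h^d\|b\|_{H^d}\big)\le C|a|.$$

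For $x\notin U$, it follows that $|\sum_ia_iu_i(x)|=|Eb(x)|\le C|a|$. Maximizing over unit vectors $a$ proves (iii). If $Z=\emptyset$, then $E=0$. ∎

**Oracles.** For $|t|\le1/2$, let $\mathcal O(t)$ rotate a qubit by the angle $\pi/4+\frac12\arcsin t$, and then reversibly write reward $-1$ for $|0\rangle$ and $+1$ for $|1\rangle$. The mean reward is $t$, and $\|\mathcal O'(t)\|_{\rm op}\le1$. The same derivative bound holds for the inverse and controlled versions. All our lower bounds use $\mathcal O_x=\mathcal O(f(x))$.

## D Proof of Theorem 3(a, b) and Theorem 4

Fix $c_0>0$ with $\|c_0u_0\|\le1/4$. Set

$$f_0=c_0u_0,\qquad f_i=f_0+\epsilon u_i,\qquad \epsilon=c_1h^\nu.$$

Take $c_1$ small enough that $\|\epsilon u_i\|\le1/4$ and $\epsilon\Lambda\le c_0/2$. We may decrease it later. All these functions lie in $\mathcal F_Z$ and are bounded by $1/2$ in modulus.

Under $f_0$, every input outside $U$ has gap at least $\Delta=c_0/2$. Under $f_i$, every input outside $B_i$ has value at most $c_0$, and hence gap at least $\epsilon$.

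Fix a learner. Let $W$ count its rounds outside $U$, and let $T_i$ count those in $B_i$. Subscripts on $\mathbb P$ and $\mathbb E$ indicate the instance, and $\overline W=\mathbb E_0W$.

**Lemma 6.** *Suppose that*

$$D\ge16,\qquad \epsilon T/D\le1/64,\qquad \epsilon\Lambda\overline W/\sqrt D\le1/64.\tag{5}$$

*Then for some $i\ge1$, $\mathbb E_iR_T\ge\epsilon T/8$ and $\mathbb E_ir_T\ge\epsilon/4$.*

**Proof.** Put $n_1=\lfloor8\overline W\rfloor$, $n_2=\lfloor8T/D\rfloor$, and

$$\mathcal E_i=\{W\le n_1,\ T_i\le n_2,\ x^{\rm out}\notin B_i\}.$$

Markov's inequality and the disjointness of the $B_i$ give

$$\frac1D\sum_i\mathbb P_0(\mathcal E_i)\ge1-\frac18-\frac18-\frac1D\ge\frac58.$$

Purify the learner, storing its seed, measurement outcomes and inputs in a record register. Later operations use the recorded values only as controls.

Fix $i$ and consider a modified process. It uses the oracle of $f_i$ in the first $n_1$ rounds outside $U$ and in the first $n_2$ rounds in $B_i$. In all other rounds it uses the oracle of $f_0$. Since $f_i=f_0$ on $U\setminus B_i$, this process agrees with the true $f_i$ process on every record in $\mathcal E_i$. It therefore gives $\mathcal E_i$ probability $\mathbb P_i(\mathcal E_i)$.

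Let $\Psi'$ and $\Psi$ be the final states of the modified process and the $f_0$ process. Let $Q'_t$ and $Q_t$ be their query operators in round $t$. Let $\Psi_t$ be the state of the $f_0$ process before that query, and let $\mathcal U'_t$ be the modified evolution after it. Telescoping gives

$$\Psi'-\Psi=\sum_{t=1}^T\mathcal U'_t(Q'_t-Q_t)\Psi_t.$$

Split each summand according to whether round $t$ is the $l$th round outside $U$, for $l\le n_1$, or the $l$th round in $B_i$, for $l\le n_2$. All other components vanish.

Fix one of the two kinds and a value of $l$. The record determines the time of the $l$th such round, so the components for different $t$ are orthogonal. For rounds in $B_i$, their sum has squared norm at most $\epsilon^2$. For rounds outside $U$, it has squared norm at most $\epsilon^2\mathbb E_0u_i(X_l)^2$. Here $X_l$ is the $l$th input outside $U$, and $u_i(X_l)=0$ if there is no such input. Hence

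$$|\mathbb P_i(\mathcal E_i)-\mathbb P_0(\mathcal E_i)|\le\|\Psi'-\Psi\|\le\epsilon n_2+\epsilon\sum_{l\le n_1}\sqrt{\mathbb E_0u_i(X_l)^2}.$$

By Jensen's inequality and Lemma 5(iii), the average of the right side over $i$ is at most

$$\epsilon n_2+\epsilon n_1\Lambda/\sqrt D\le1/4.$$

So some $i$ has $\mathbb P_i(\mathcal E_i)\ge3/8$. On $\mathcal E_i$ we have $T_i\le T/2$, and thus $R_T\ge\epsilon T/2$ and $r_T\ge\epsilon$. ∎

In each application below, $h\to0$ as $T\to\infty$, so $D\ge16$. Since $D\asymp h^{-d}$ and $\epsilon=c_1h^\nu$, condition (5) holds for a small enough constant $c_1$ whenever

$$Th^{\nu+d}\le1,\qquad \Lambda\overline Wh^s\le C.\tag{6}$$

**Proof of Theorem 3(a).** Let $\mu=\min(s,d)$ and $h=T^{-1/(\nu+\mu)}$. Then $T^\beta=h^{-\mu}=Th^\nu$. If $\mathbb E_0R_T>T^\beta$, we are done. Otherwise $\overline W\le h^{-\mu}/\Delta$, so (6) holds. Lemma 6 then gives regret at least $c_1T^\beta/8$. ∎

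**Proof of Theorem 3(b).** Take $h=T^{-1/s}$. Since $\overline W\le T$, (6) holds. Lemma 6 gives simple regret at least $c_1T^{-\nu/s}/4$. ∎

**Proof of Theorem 4.** Take $h=T^{-1/(\nu+d)}$. In part (a), $\Lambda=0$. In part (b), the hypothesis gives $\overline W\le T^{s/(\nu+d)}=h^{-s}$. In both cases (6) holds, and Lemma 6 applies with $\epsilon=c_1T^{-\nu/(\nu+d)}$. ∎

## E Proof of Theorem 3(c)

We first replace the staged learner by a classical algorithm that makes few exact evaluations, using Doeblin's minorization.

**Lemma 7.** *Let $0<\tau\le1/2$. For every staged learner there is a randomized classical algorithm with the following properties. On every $f$, it makes at most $4\tau T$ exact evaluations in expectation. If $\|f\|_\infty\le\tau$, its output has the same law as the learner's output with oracles $\mathcal O(f(x))$.*

**Proof.** Consider an $n$-query stage at $x$, and let $p_t$ be its outcome distribution when $f(x)=t$. The derivative in $t$ of its purified final state has norm at most $n$. Thus $\sum_o|\partial_tp_t(o)|\le2n$, and

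$$\sum_o\min_{|t|\le\tau}p_t(o)\ge1-\int_{-\tau}^{\tau}\sum_o|\partial_tp_t(o)|\,dt\ge1-4\tau n.$$

With $\theta=\min(1,4\tau n)$, we can therefore write $p_t=(1-\theta)q+\theta q_t$ for $|t|\le\tau$. Here $q$ and $q_t$ are distributions, and $q$ does not depend on $t$.

With probability $1-\theta$, sample the outcome from $q$. Otherwise evaluate $f(x)$, clip it to a value $t\in[-\tau,\tau]$, and sample from $q_t$. The stage lengths sum to at most $T$, which gives the bound on evaluations. ∎

**The prior.** Apply Lemma 5 with $h=(T\log^2T)^{-1/(s+d)}$. Write $u(x)=(u_1(x),\dots,u_D(x))$, so that $|u(x)|^2\le1+\Lambda^2$ everywhere. Let $\xi\sim N(0,I_D)$, $\eta=c_2h^s$ and $L=C_2\sqrt{\log T}$. Consider the hypotheses

$$\mathsf H_0:\ f=\eta\,\xi\cdot u,\qquad \mathsf H_i:\ f=\eta(\xi\cdot u+Lu_i).$$

Let $\mathcal G$ be the event that $|\xi|\le5\sqrt D$ and $\|\xi\cdot u\|_\infty\le L/8$. The first condition has probability at least $24/25$, and it implies $\|\xi\cdot u\|\le Ch^{-s}$. By (1), a fixed grid of size $T^{O(1)}$ then approximates $\|\xi\cdot u\|_\infty$ to within $1$. A Gaussian union bound on that grid gives $\mathbb P(\mathcal G)\ge0.9$ for large $C_2$.

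On $\mathcal G$, Lemma 5(iv) gives $\|f\|\le C\eta h^{-\nu}(5\sqrt D+L)\le1$ for small $c_2$. Also $\|f\|_\infty\le\tau$, where $\tau=CL\eta\le1/2$. Run the algorithm of Lemma 7 with this $\tau$, and let $\mathbb Q_i$ be the law of its transcript under $\mathsf H_i$.

**Indistinguishability.** Each exact evaluation is a linear measurement of a Gaussian vector with identity covariance. After Gram–Schmidt, it either reveals nothing new or reveals the coordinate along a unit vector $a$. This vector is determined by the past and is orthogonal to the earlier directions.

Given the past, that coordinate has law $N(0,1)$ under $\mathsf H_0$ and $N(La_i,1)$ under $\mathsf H_i$. Since $\sum_ia_i^2=1$, the chain rule gives

$$\frac1D\sum_i\mathrm{KL}(\mathbb Q_0\|\mathbb Q_i)\le\frac{L^2}{2D}\cdot4\tau T\le CL^3Th^{s+d}=o(1).$$

For any $x$, at most $4(1+\Lambda^2)$ indices have $u_i(x)>1/2$. By Pinsker's inequality, some $i$ therefore has $\mathbb Q_i(u_i(x^{\rm out})>1/2)=o(1)$.

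Under this $\mathsf H_i$, with probability at least $1/2$, both $\mathcal G$ and $u_i(x^{\rm out})\le1/2$ hold. In that case,

$$f(z_i)-f(x^{\rm out})\ge\eta(L-L/2-2L/8)=\eta L/4.$$

For each $\xi\in\mathcal G$ the instance is valid and the simulation is exact. Hence some valid instance has expected simple regret at least $\eta L/8\ge c(T\log^2T)^{-s/(s+d)}$. Finally, $s/(s+d)=(2\nu+d)/(2\nu+3d)$. ∎

## F Proof of Theorem 1

**(a)** Let $S=-S\subset\mathbb Z^d$, and consider the kernel that keeps only the frequencies in $S$. Hadamard's inequality in the Fourier feature basis bounds its information gain by

$$\tfrac12\sum_{j\in S}\log(1+n\lambda_j).$$

For $q\in\mathbb Z$, the shell $2^q\le|j|n^{-1/(2s)}<2^{q+1}$ contributes at most

$$Cn^{d/(2s)}\,2^{qd}\log(1+2^{-2qs}).$$

This is summable over $q$, because $2s>d$. The frequency $j=0$ contributes $O(\log n)$. So the whole sum is $O(n^{d/(2s)})$. If $S$ is thin, each fixed shell contributes $o(n^{d/(2s)})$, and dominated convergence shows that the whole sum is $o(n^{d/(2s)})$.

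For the lower bound, take the regular grid with $m^d$ points, where $m=\lfloor n^{1/d}\rfloor$. The Gram matrix of $k_\emptyset$ has eigenvalues

$$m^d\sum_{j'\equiv j\ (\mathrm{mod}\ m)}\lambda_{j'}.$$

For large $n$, the indices with $|j|_\infty\le n^{1/(2s)}$ are distinct modulo $m$, and their eigenvalues are at least $c$. Thus $\gamma_n(k_\emptyset)\ge cn^{d/(2s)}$.

Positive semidefinite matrices satisfy $\det(I+A)\le\det(I+A+B)\le\det(I+A)\det(I+B)$. Therefore

$$\gamma_n(k_Z)\le\gamma_n(k_\emptyset)\le\gamma_n(k_Z)+\gamma_n(k_\emptyset-k_Z)=\gamma_n(k_Z)+o(n^{d/(2s)}),$$

and the ratio tends to one.

**(b)** On a finite set of $T^{O(1)}$ inputs, with bounded RKHS norm and sub-Gaussian noise, classical regret $\widetilde O(\sqrt{T\gamma_T})$ is achievable [11]. Applying this on $\mathcal X_T$ and recommending a uniformly random $x_t$ gives both upper bounds.

For the lower bounds, use the instances of App. D with $h=T^{-1/(2s)}$. The divergence between $\pm1$ rewards with means $t,t'\in[-1/2,1/2]$ is at most $2(t-t')^2$. Lemma 5 and the chain rule give

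$$\frac1D\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2(1+\Lambda^2)\epsilon^2T/D\le Cc_1^2.$$

Under $\mathbb P_0$, the events $\{T_i\le T/2,\ x^{\rm out}\notin B_i\}$ have average probability at least $1-3/D$. For small $c_1$, Pinsker's inequality shows that one of them has probability at least $1/2$ under the corresponding $\mathbb P_i$. On that instance, $\mathbb E_iR_T\ge\epsilon T/4$ and $\mathbb E_ir_T\ge\epsilon/2$, where $\epsilon=c_1T^{-\nu/(2\nu+d)}$. ∎
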